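# THE FUNDAMENTAL GAP FOR THE HEAT EQUATION IN MOVING AND DEGENERATING CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem for the heat equation in an open space-time domain whose sections are uniformly bounded convex subsets of $\mathbb R^n$ with diameters $D(t)$. No smoothness in time is assumed. We prove that the two largest singular values of the solution operator satisfy $s_2\le s_1\exp\big(-3\pi^2\int D(t)^{-2}dt\big)$. The constant is sharp, and for a fixed domain this is the fundamental gap theorem of Andrews and Clutterbuck. If the sections degenerate at the initial time, the homogeneous problem has one positive solution up to a factor, and the oscillation of every other solution relative to it is bounded below by the same exponential. This determines the unique nonnegative solution of a coefficient inverse problem with positive integral data.

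**Keywords.** Heat equation, moving boundary, degenerating domain, fundamental gap, Fisher information, coefficient inverse problem.

## 1 Introduction

Jenaliyev and Yergaliyev [1] study a coefficient inverse problem for the heat equation in the angle $-k_1t<x<k_2t$. They reduce it to the homogeneous Dirichlet problem, which has nontrivial solutions because the domain collapses at $t=0$. Their boundaries move linearly. For the classical theory of less smooth boundaries see the references in [2]. One is led to ask whether a general degenerating domain has a distinguished nontrivial solution, and how far the other solutions are from it.

In a fixed domain the second question concerns the first two eigenvalues. Andrews and Clutterbuck [3] proved that $\lambda_2-\lambda_1\ge3\pi^2/D^2$ for a convex domain of diameter $D$ and a convex potential. The later refinements and extensions [4], [5], [6] also concern fixed domains. For time-dependent equations in a cylinder, the positive solution is known to be exponentially separated from the others [7], [8]. Uniqueness of positive solutions with a boundary singularity is classical for boundaries of class Lip$(1,\frac12)$ [9]. We know of no earlier sharp gap estimate for a moving domain.

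In this paper we prove that the rate $3\pi^2/D(t)^2$ is valid for every motion and deformation through uniformly bounded convex sections that sweeps out an open set (Theorem 1). It does not follow by applying [3] on short time intervals, since the ratio $s_2/s_1$ is not submultiplicative. Theorems 2 and 3 apply the estimate to degenerating convex domains. The angle of [1] turns out to be extremal.

The reduction to a symmetric interval uses the two-point maximum principle of [3]. Related coupling arguments appear in [10], [11]. For a fixed interval the resulting problem is solved by sines and cosines. For a moving interval it is the main difficulty. We treat it with the action "kinetic energy plus Fisher information" known from Schrödinger bridges [12]. The new ingredient is a transformation of densities which does not increase the first term and lowers the second by at least the sharp amount (Lemma 1).

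## 2 Statement of the problem

A *moving convex domain* over a time interval $J$ is a relatively open set $G\subset\mathbb R^n\times J$ whose sections $\Omega_t$ are nonempty, convex and contained in a fixed ball. The function $D(t)=\operatorname{diam}\Omega_t$ is positive and lower semicontinuous. Put
$$\Theta(a,b)=3\pi^2\int_a^b\frac{dt}{D(t)^2}.$$
Let $V$ be bounded and continuous on $G$ and convex in $x$. We consider the problem
$$u_t=\Delta u-Vu\ \text{ in }G,\qquad u=0\ \text{ on the lateral boundary}.\tag{1}$$

Its solution operator $U(b,a):L^2(\Omega_a)\to L^2(\Omega_b)$ is given by the Feynman–Kac formula
$$U(b,a)f(x)=\mathbb E\Big[f(\xi_a)\,e^{-\int_a^bV(\xi_t,t)dt};\ \xi_t\in\Omega_t\text{ for all }t\in[a,b]\Big],\tag{2}$$
where $\xi_t=x+\sqrt2B_{b-t}$ and $B$ is a standard Brownian motion. A *solution* of (1) is a function with $u(t)\in L^2(\Omega_t)$ and $u(t)=U(t,s)u(s)$ for all $s<t$ in $J$. By Itô's formula this includes every classical solution that vanishes continuously on the lateral boundary. If $J=(0,T)$, no condition is imposed as $t\to0$.

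We use the following standard properties of (2).

* The operators compose: $U(c,b)U(b,a)=U(c,a)$. The adjoint of $U(b,a)$ is the solution operator of the time-reversed problem.
* The kernel of $U(b,a)$ is at most a constant times the heat kernel. Hence $U(b,a)$ is compact, and is bounded from $L^1$ to $L^\infty$.
* The kernel is strictly positive on $\Omega_b\times\Omega_a$. Indeed, convexity and a partition of unity in $t$ give a continuous graph in $G$ joining any two points of these sections.
* The operator preserves log-concavity, by Prékopa's theorem [13].

Our first problem is to estimate the ratio of the two largest singular values $s_1\ge s_2$ of $U(b,a)$.

The second is the inverse problem of [1]. Let $J=(0,T)$ and suppose that the domain degenerates:
$$\liminf_{t\to0}D(t)=0.\tag{3}$$
Given $E(t)$, we look for $u(x,t)$ and $\lambda(t)$ such that
$$u_t=\Delta u-\lambda(t)u,\qquad u=0\text{ on the lateral boundary},\qquad\int_{\Omega_t}u\,dx=E(t).\tag{4}$$
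Since the boundary may be rough, the first two conditions are understood as follows: $\lambda=\Lambda'$ in distributions for a locally bounded measurable $\Lambda$, and $e^{\Lambda}u$ is a solution of (1) with $V=0$.

## 3 Transformations and auxiliary problems

### 3.1 Transformation of densities

For a probability density $\rho$ on $[0,R]$ put
$$I(\rho)=\int_0^R\frac{\rho'^2}{\rho}\,dr,\qquad H(\rho)=-\int_0^R\rho\log\rho\,dr.$$
We call $\rho$ *regular* if it is log-concave and equals $r^2(R-r)^2$ times a positive smooth function on $[0,R]$. On $[0,\pi]$ we use the two reference densities
$$p_-(\theta)=\frac2\pi\sin^2\theta,\qquad p_+(\eta)=\frac2\pi\cos^2\frac\eta2 .$$

Let $\rho$ be regular, and let $X:[0,\pi]\to[0,R]$ be the increasing map that carries $p_-$ to $\rho$. Taking cube roots of the masses near the two endpoints shows that $X$ is smooth and $X'>0$ on $[0,\pi]$. Define $Y:[0,\pi]\to[0,R]$ by
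$$Y(\psi(\theta))=\frac{\psi(\theta)}{\theta}X(\theta),\qquad \psi(\theta)=2\pi-\frac{\pi^2}{\theta},\qquad \frac\pi2\le\theta\le\pi.\tag{5}$$
Then $Y(0)=0$, $Y(\pi)=R$, and
$$Y'(\psi(\theta))=cX'(\theta)+(1-c)\frac{X(\theta)}\theta>0,\qquad c=\frac{\psi}{\theta\psi'}=\frac{2\theta}\pi-1\in[0,1].\tag{6}$$
Let $\tilde\rho$ be the image of $p_+$ under $Y$. The rule (5) is linear in $X$ and does not contain $R$. For this reason the speed of the boundary will not enter our estimates.

**Lemma 1.** *For every regular density $\rho$,*
$$I(\rho)-I(\tilde\rho)\ge\frac{3\pi^2}{R^2},\tag{7}$$
$$H(\rho)-H(\tilde\rho)\le\log(2\pi e).\tag{8}$$
*If $X$ depends smoothly on a parameter $t$, then*
$$\int_0^\pi p_+Y_t^2\,d\eta\le\int_0^\pi p_-X_t^2\,d\theta.\tag{9}$$

*Proof.* For $\theta\in[\pi/2,\pi)$ write $\nu=\pi/\theta\in(1,2]$ and $\alpha=1-\theta/\pi\in(0,\frac12]$. Then
$$\psi'=\nu^2,\quad \frac\psi\theta=\nu(2-\nu),\quad \sin\theta=\sin\pi\alpha,\quad \cos\frac\psi2=\sin\frac{\nu\pi\alpha}2\le\sin\theta .$$

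*Step 1. The kinetic energy.* We have
$$\Big(1-\frac{\nu^2}4\Big)\alpha^2=\frac{(2-\nu)(\nu-1)}4\cdot\frac{\nu^2+\nu-2}{\nu^2}\le\frac1{16}.$$
The product formula for the sine and the identity $\sum_{j\ge1}(j^2-\frac14)^{-1}=2$ give
$$\frac{\cos(\psi/2)}{(\nu/2)\sin\theta}=\prod_{j\ge1}\Big(1+\frac{(1-\nu^2/4)\alpha^2}{j^2-\alpha^2}\Big)\le e^{1/8}<\frac87 .$$
Thus $\cos(\psi/2)\le\frac47\nu\sin\theta$. Since $\nu^3(2-\nu)\le\frac{27}{16}$, it follows that
$$\cos^2\frac\psi2\,\Big(\frac\psi\theta\Big)^2\psi'\le\sin^2\theta,\qquad \frac{\cos^2(\psi/2)}{\psi'}\le\frac13\sin^2\theta.\tag{10}$$
The first inequality and the substitution $\eta=\psi(\theta)$ prove (9).

*Step 2. A consequence of log-concavity.* On $[0,\pi]$ put
$$h=\frac1{X'},\qquad z=\frac\theta X,\qquad y=\frac zh=\frac{\theta\,p_-(\theta)}{X\rho(X)}.$$
We claim that
$$y\le5\quad\text{whenever}\quad 0\le c\le\tfrac35.\tag{11}$$

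The tail $Q(r)=\int_r^R\rho$ is log-concave and $Q(0)=1$. Hence $r\rho(r)\ge Q\log(1/Q)$. At $r=X(\theta)$ we have
$$Q=\int_\theta^\pi p_-=\alpha-\frac{\sin2\pi\alpha}{2\pi}.$$
Concavity of the sine gives $Q\ge\frac13(\pi-\theta)p_-(\theta)$. The inequality $\sin\pi s\ge\pi s(1-s)$ on $[0,1]$ gives $Q\le2\alpha^2$. With $\ell=1/\alpha$ we obtain
$$y\le\frac{3(\ell-1)}{\log(\ell^2/2)}.$$
The range $0\le c\le\frac35$ corresponds to $2\le\ell\le5$. The concave function $5\log(\ell^2/2)-3(\ell-1)$ is positive at $\ell=2$ and at $\ell=5$. This proves (11).

*Step 3. Formulas for the Fisher information.* Let $g=1/Y'$, a function of $\eta$. The logarithmic derivatives of $\rho$ at $X$ and of $\tilde\rho$ at $Y$ are $h'+2h\cot\theta$ and $g'-g\tan(\eta/2)$. We square them and integrate the mixed terms by parts. The boundary terms vanish, and
$$\frac\pi2I(\rho)=\int_0^\pi\big(\sin^2\theta\,h'^2+2h^2\big)d\theta,\qquad 
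\frac\pi2I(\tilde\rho)=\int_0^\pi\Big(\cos^2\frac\eta2\,g'^2+\frac{g^2}2\Big)d\eta.\tag{12}$$

Since $X(\theta)/\theta$ is the mean of $X'$ over $[0,\theta]$, formula (6) and Jensen's inequality give
$$g(\psi(\theta))^2\le c\,h(\theta)^2+\frac{1-c}\theta\int_0^\theta h^2 .$$
After multiplication by $\psi'$, the right side is the derivative of $\frac\psi\theta\int_0^\theta h^2$. Therefore
$$\int_0^\pi g^2d\eta\le\int_0^\pi h^2d\theta.\tag{13}$$

Next, $\theta z'=z(1-y)$, so $(1+2y)(h-z)^2=h^2-(\theta z^2)'$. Hence
$$\int_0^\pi(1+2y)(h-z)^2d\theta=\int_0^\pi h^2d\theta-\frac{\pi^3}{R^2}.\tag{14}$$

*Step 4. The gradient term.* Put $d=1-c+cy$, so that $g\circ\psi=z/d$. Differentiation of $g\circ\psi=(c/h+(1-c)/z)^{-1}$ gives
$$(g\circ\psi)'=\frac{cy^2}{d^2}\,h'+\frac{2y}{\theta d^2}\,(h-z).$$
By the Cauchy–Schwarz inequality,
$$\sin^2\theta\,\big((g\circ\psi)'\big)^2\le\Gamma\Big[\sin^2\theta\,h'^2+\frac32(1+2y)(h-z)^2\Big],\tag{15}$$
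where
$$\Gamma=\frac{c^2y^4}{d^4}+\frac{8\sin^2\theta}{3\theta^2}\cdot\frac{y^2}{d^4(1+2y)} .$$
We show that $\Gamma\le3$. Note that $\frac{8\sin^2\theta}{3\theta^2}\le\frac{32}{3\pi^2}<1.1$.

* If $y\le1$, then $d\ge y$ and $d\ge1-c$. Also $\frac{\sin\theta}\theta\le\frac{1-c}{1+c}$. So $\Gamma\le c^2+\frac8{3(1+c)^2}\le\frac83$, by convexity in $c$.
* If $1\le y\le2$, then $d\ge1$ and $cy^2/d^2\le4c/(1+c)^2\le1$. So $\Gamma\le1+1.1\cdot\frac45$.
* If $2\le y\le5$, put $s=c(y-1)$. Then $d^4=(1+s)^4\ge1+14s^2$ and $c^2y^4\le(25/4)^2s^2\le40s^2$. So $\Gamma\le\frac{40s^2+2.5}{1+14s^2}<3$.
* If $y>5$, then $c>\frac35$ by (11), and $d\ge cy$. So $\Gamma\le\frac{25}9+\frac{1.1}{275}\big(\frac53\big)^4<3$.

Now (10), (15) and (14) yield
$$\int_0^\pi\cos^2\frac\eta2\,g'^2d\eta=\int_{\pi/2}^\pi\frac{\cos^2(\psi/2)}{\psi'}\big((g\circ\psi)'\big)^2d\theta\le\int_0^\pi\Big(\sin^2\theta\,h'^2+\frac32h^2\Big)d\theta-\frac{3\pi^3}{2R^2}.$$
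Together with (12) and (13), this is (7).

*Step 5. The entropy.* Let $m=X(\pi/2)$ be the median of $\rho$. Log-concavity gives $Q(r)\le2^{-r/m}$ for $r\ge m$, so the mean of $\rho$ is less than $2m$. The exponential law maximizes entropy on the half-line for a given mean. Hence $H(\rho)\le\log(2em)$.

On the other hand, (6) gives $Y'\ge(1-c)m/\pi$, while $p_+(\psi)\le\frac2\pi\sin\theta\le1-c$. Thus $\tilde\rho\le\pi/m$ and $H(\tilde\rho)\ge\log(m/\pi)$. This proves (8). $\square$

### 3.2 The auxiliary problem

Let $R$ be smooth and positive on $[a,b]$. Consider the equation $v_t=v_{rr}$ with initial value $1$ at $t=a$ and zero lateral values. Denote its solution in the domain $|r|<R(t)$ by $v_+$, and its solution in the domain $0<r<R(t)$ by $v_-$.

**Lemma 2.** *The following estimate holds:*
$$\int_0^{R(b)}v_-(r,b)\,dr\le2\pi e\,\exp\Big(-\frac{3\pi^2}4\int_a^b\frac{dt}{R(t)^2}\Big)\int_0^{R(b)}v_+(r,b)\,dr.\tag{16}$$

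*Proof.* Let $v^*$ solve $v^*_t=-v^*_{rr}$ in $0<r<R(t)$, with zero lateral values and the value $1$ at $t=b$. The number $Z=\int_0^{R(t)}v_-v^*dr$ does not depend on $t$ and equals the left side of (16).

For $a<t<b$ the functions $v_-$ and $v^*$ are log-concave, at most $1$, and smooth up to the lateral boundary. Their derivatives there are nonzero by Hopf's lemma. Hence $\rho=v_-v^*/Z$ is regular, and the maps $X,Y$ are smooth in both variables. The two heat equations give $\rho_t+(\rho\gamma)_r=0$ with
$$\gamma=\partial_r\log(v^*/v_-).\tag{17}$$
The flux $\rho\gamma$ vanishes at $r=0$, so $X_t=\gamma(X,t)$.

Let $W^\varepsilon$ be the function $v_+$ constructed for $R+\varepsilon$ in place of $R$. It is even, and it is positive on $[0,R(t)]$. We evaluate the functional
$$S(\mu,W)=\int_0^{R(t)}\mu\log W\,dr+\frac12H(\mu)$$
on the pairs $(\mu,W)=(\rho,v_-)$ and $(\tilde\rho,W^\varepsilon)$. Let $\gamma$ denote the velocity $X_t$ or $Y_t$, as a function of $r$. Put $\beta=\partial_r\log W$ and $\sigma=\partial_r\log\mu$. Differentiating in the fixed coordinate $\theta$ or $\eta$, we find
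$$\frac{dS}{dt}=\int\mu\Big(\beta_r+\beta^2+\gamma\beta+\frac12\gamma_r\Big)dr.$$
For the first pair this is legitimate because $v_-(X,t)/\sin\theta$ is smooth and positive on $[0,\pi]$.

For both pairs, $\mu\beta$ and $\mu\gamma$ vanish at the two endpoints. For the second pair at $r=0$, this follows from $W^\varepsilon_r(0,t)=0$ and $Y(0,t)=0$. Integration by parts therefore gives
$$\frac{dS}{dt}=\int\mu\Big(\beta+\frac{\gamma-\sigma}2\Big)^2dr-\frac14\int\mu\gamma^2dr-\frac14I(\mu).$$
For $(\rho,v_-)$ the square vanishes by (17). Put $\Psi(t)=S(\tilde\rho,W^\varepsilon)-S(\rho,v_-)$. From (7) and (9) we obtain
$$\Psi'(t)\ge\frac{3\pi^2}{4R(t)^2}.\tag{18}$$

As $t\to a$, $W^\varepsilon\to1$ uniformly on $[0,R(t)]$. Since $v_-\le1$, inequality (8) gives
$$\liminf_{t\to a}\Psi(t)\ge-\tfrac12\log(2\pi e).$$
For an upper bound, Jensen's inequality and $v_-\ge Z\rho$ give
$$\int\tilde\rho\log W^\varepsilon\le\log\int_0^{R(t)}W^\varepsilon-H(\tilde\rho),\qquad \int\rho\log v_-\ge\log Z-H(\rho).$$
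Using (8) again,
$$\Psi(t)\le\log\Big(\frac1Z\int_0^{R(t)}W^\varepsilon dr\Big)+\frac12\log(2\pi e).$$
Integrate (18) over $(a,b)$ and let $\varepsilon\to0$. The boundary is smooth, so $W^\varepsilon\downarrow v_+$, and (16) follows. $\square$

### 3.3 Comparison with the auxiliary problem

We need a whole-space form of the comparison argument of [3]. Let $\mathcal C$ be the class of bounded functions $e^{-\phi}$ with $\phi$ convex and $\nabla\phi$ Lipschitz. It is closed under products. It is also preserved by the heat semigroup $P_t$, with no increase of the Lipschitz constant $L$. Indeed, Prékopa's theorem preserves log-concavity, and convexity of $\log w+L|x|^2/2$ passes to mixtures of translates of $w$.

For $x\ne y$ in $\mathbb R^n$ write $r=|x-y|/2$ and $\omega=(x-y)/|x-y|$. Let $w\in\mathcal C$ be a function on $\mathbb R^n$, and let $v\in\mathcal C$ be an even function on $\mathbb R$. Let $F$ on $\mathbb R^n$ and $q$ on $\mathbb R$ be bounded and continuous, with $q$ odd and nondecreasing. We write $(w,F)\prec(v,q)$ if, for all $x\ne y$,
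$$\begin{aligned}Z_1&=\big(\nabla\log w(x)-\nabla\log w(y)\big)\cdot\omega-2(\log v)'(r)\le0,\\ Z_2&=F(x)-F(y)-q(r)\le0 .\end{aligned}$$

**Lemma 3.** *The relation $\prec$ is preserved by the following operations.*

*(a) Replace $w,F,v,q$ by $P_tw,\ P_t(Fw)/P_tw,\ P_tv,\ P_t(qv)/P_tv$.*

*(b) Let $\phi$ be continuous and convex on a nonempty compact convex set $K$ of diameter at most $2R$, where $0<R\le\infty$. For $\kappa>0$ put $\phi_\kappa(x)=\min_{z\in K}\big(\phi(z)+\kappa|x-z|^2\big)$. Multiply $w$ by $e^{-\phi_\kappa}$ and $v$ by $e^{-\kappa(|r|-R)_+^2}$.*

*Proof.* (a) We keep the same letters for the evolved functions. The derivative $q'$ is $1/(2t)$ times the covariance of the initial $q$ and the identity function under a probability measure. So $q'\ge0$. Put $A=\nabla\log w$ and $\beta=(\log v)'$. Then $\beta'\le0$ and
$$A_t=\Delta A+2(A\cdot\nabla)A,\quad \beta_t=\beta''+2\beta\beta',\quad F_t=\Delta F+2A\cdot\nabla F,\quad q_t=q''+2\beta q'.$$

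Complete $\omega$ to an orthonormal basis $\omega,\omega_2,\dots,\omega_n$. On functions of $(x,y)$, let $\mathcal L$ be the sum of the second directional derivatives along $(\omega,-\omega)$ and $(\omega_i,\omega_i)$, $i\ge2$, plus the drift $2A(x)\cdot\nabla_x+2A(y)\cdot\nabla_y$. The vector $\omega$ is constant along these $n$ directions.

Write $\delta=A(x)-A(y)$, and let $\delta^\perp$ be its part orthogonal to $\omega$. For a function of $r$ we have $\mathcal Lf=f''+(\delta\cdot\omega)f'$. The drift applied to $\omega$ gives $\delta^\perp/r$. Hence
$$(\partial_t-\mathcal L)Z_1=2\beta'Z_1-\frac{|\delta^\perp|^2}r,\qquad(\partial_t-\mathcal L)Z_2=q'Z_1.\tag{19}$$

Both $Z_i$ extend continuously by zero to the diagonal and are continuous up to $t=0$. On a bounded time interval they grow at most linearly, and so does $A$. Thus $\Phi=e^{Ct}(1+|x|^2+|y|^2)$ satisfies $(\partial_t-\mathcal L)\Phi>0$ for large $C$. If $Z_1-\varepsilon\Phi$ were positive somewhere, it would attain a positive maximum at a point with $t>0$ and $x\ne y$. This contradicts (19), because $\beta'\le0$. Hence $Z_1\le0$. The same argument then gives $Z_2\le0$.

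(b) The Moreau envelope $\phi_\kappa$ is convex and bounded below. Its gradient is $2\kappa(x-\Pi x)$, where the minimizer $\Pi x\in K$ is a 1-Lipschitz function of $x$ [14]. Therefore
$$\big(\nabla\phi_\kappa(x)-\nabla\phi_\kappa(y)\big)\cdot\omega\ge2\kappa\big(2r-\min(2r,2R)\big)=4\kappa(r-R)_+ .$$
So $Z_1$ does not increase, and $Z_2$ is unchanged. $\square$

**Lemma 4.** *Let $G$ and $V$ be as in Section 2 and $U=U(b,a)$. Let $f$ be positive, bounded and log-concave on $\Omega_a$, and let $F$ be bounded and measurable. Then*
$$\operatorname*{osc}_{\Omega_b}\frac{U(Ff)}{Uf}\le\min\Big\{Ce^{-\Theta(a,b)},\ \frac{D(b)}{\sqrt{b-a}}\Big\}\operatorname*{osc}_{\Omega_a}F.\tag{20}$$
*For any $\tau\in(0,b-a]$, the constant $C$ may be chosen to depend only on $\tau$ and on the infimum and supremum of $D$ over $[b-\tau,b]$.*

*Proof.* By an affine change and dominated convergence we may assume that $F:\mathbb R^n\to[0,1]$ is $L$-Lipschitz. Then $(1,F)\prec(1,q_0)$, where $q_0$ is odd and $q_0(r)=\min(2Lr,1)$ for $r\ge0$.

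For $\varepsilon>0$ let $K_t$ be the set of points whose open $\varepsilon$-ball lies in $\Omega_s$ for all $s\in[a,b]$ with $|s-t|<2\varepsilon$. These sets are compact and convex, and they are all nonempty for small $\varepsilon$. Let $2R$ be a mollification of the function
$$t\mapsto\inf\{D(s):s\in[a,b],\ |s-t|<\varepsilon\}$$
with a kernel supported in $(-\varepsilon,\varepsilon)$. Then $R$ is smooth and positive, and $\operatorname{diam}K_t\le2R(t)\le D(t)$.

Divide $[a,b]$ into $2^N$ equal parts by points $t_j$. At $t_j$ apply operation (b) with $K=K_{t_j}$, $R=R(t_j)$ and $\phi=2^{-N}(b-a)V(\cdot,t_j)$. For $j=0$ add $-\log f$ to $\phi$. Between consecutive points apply operation (a). Let $\kappa\to\infty$, so that $e^{-\phi_\kappa}\downarrow e^{-\phi}1_K$, and then let $N\to\infty$.

In $\mathbb R^n$ we obtain the operator $U_\varepsilon$ given by (2) with the constraint $\xi_t\in K_t$ at all dyadic points. A continuous path obeying this constraint stays in $G$. Conversely, a path that stays in $G$ obeys it for all small $\varepsilon$. Hence $U_\varepsilon\uparrow U$ on nonnegative functions as $\varepsilon\downarrow0$.

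On the line, $v$ tends to $v_+(\cdot,b)$, and $qv$ tends to the solution in $|r|<R(t)$ with initial value $q_0$. This solution is odd, so it is at most $v_-$ for $r>0$. Thus, for $x,y\in\Omega_b$ and small $\varepsilon$,
$$\frac{U_\varepsilon(Ff)}{U_\varepsilon f}(x)-\frac{U_\varepsilon(Ff)}{U_\varepsilon f}(y)\le q\Big(\frac{|x-y|}2\Big),\tag{21}$$
where $q$ is nondecreasing and $0\le q\le v_-(\cdot,b)/v_+(\cdot,b)$ on $(0,R(b))$.

Let $2R_1$ and $2R_2$ be the infimum and supremum of $D$ on $[b-\tau,b]$. For small $\varepsilon$ we have $R_1\le R\le R_2$ on $[b-\tau/2,b]$. The function $v_+(\cdot,b-\tau/2)$ is even and log-concave. So at least the fraction $R_1/(2R_2)$ of its mass $m$ lies in $|r|\le R_1/2$. Comparison with the strip $|r|<R_1$ shows that the mass at time $b$ is at least $c_1m$, with $c_1=c_1(\tau,R_1,R_2)>0$. Also $v_+(\cdot,b)\le(2\pi\tau)^{-1/2}m$. Hence there is $r_0=r_0(\tau,R_1,R_2)>0$ such that
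$$\int_{r_0}^{R(b)}v_+(r,b)\,dr\ge\frac12\int_0^{R(b)}v_+(r,b)\,dr .$$
Lemma 2 and the monotonicity of $q$ now give $q(r_0)\le4\pi e\cdot e^{-\Theta(a,b)}$.

Let $\varepsilon\to0$ in (21) for pairs with $|x-y|\le2r_0$. Every segment in $\Omega_b$ splits into at most $\lceil R_2/r_0\rceil$ pieces of this length. This proves the first bound in (20).

For the second bound use $R=\infty$ in operation (b). Then $v\equiv1$ and $q(r)=P_{b-a}q_0(r)\le r/\sqrt{\pi(b-a)}$. $\square$

## 4 Main results

### 4.1 The fundamental gap

**Theorem 1.** *Let $G$ be a moving convex domain over $[a,b]$, and let $V$ be bounded, continuous and convex in $x$. Then the two largest singular values of $U(b,a)$ satisfy*
$$\frac{s_2}{s_1}\le\exp\Big(-3\pi^2\int_a^b\frac{dt}{D(t)^2}\Big).\tag{22}$$

*Proof.* We may assume $s_2>0$. Put $M=U(b,a)^*U(b,a)$. This compact self-adjoint operator has a strictly positive kernel. By the Perron–Frobenius theorem its top eigenvalue $s_1^2$ is simple and has a positive eigenfunction. An eigenfunction $\varphi$ for $s_2^2$ is bounded and, by orthogonality, changes sign.

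The operator $M^N$ is the solution operator of the moving convex domain obtained by running $G$, together with $V$, forward and backward $N$ times. The last stretch of this motion does not depend on $N$. So Lemma 4, with $f=1$ and $F=\varphi$, gives
$$s_2^{2N}\operatorname{osc}\frac{\varphi}{M^N1}\le Ce^{-2N\Theta(a,b)}\operatorname{osc}\varphi,$$
with $C$ independent of $N$.

Since $M$ maps $L^2$ boundedly into $L^\infty$, we have $M^N1\le C's_1^{2N}$. As $\varphi$ changes sign, the left side is at least $(s_2/s_1)^{2N}\sup|\varphi|/C'$. Take roots of order $2N$ and let $N\to\infty$. $\square$

**Corollary.** *Let $G$ and $V$ be as in Section 2 and $T$-periodic in time. Let $\mu_1,\mu_2$ be the two eigenvalues of $U(T,0)$ of largest modulus, counted with algebraic multiplicity. Then $|\mu_2|\le e^{-\Theta(0,T)}|\mu_1|$.*

*Proof.* Weyl's inequality and (22) give $|\mu_1\mu_2|^N\le e^{-N\Theta(0,T)}\|U(T,0)^N\|^2$. Apply the spectral radius formula. $\square$

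**Remark 1.** If the domain and potential do not depend on $t$, then $s_j=e^{-\lambda_j(b-a)}$, and (22) is the inequality of [3]. Equality holds for a fixed interval with $V=0$. Thin boxes show that the constant is sharp in every dimension.

### 4.2 The homogeneous problem in a degenerating domain

**Theorem 2.** *Let $G$ be a moving convex domain over $(0,T)$ satisfying (3), and let $V=0$.*

*(a) Problem (1) has a positive solution $w$ that is log-concave in $x$. Every nonnegative solution is a multiple of $w$.*

*(b) If a solution $u$ is not a multiple of $w$, then for each $t_0\in(0,T)$*
$$\liminf_{t\to0}\ e^{-\Theta(t,t_0)}\operatorname*{osc}_{\Omega_t}\frac uw>0.\tag{23}$$

*Proof.* (a) Fix $t$. For $s<t$ let $\mathcal P_s$ be the set of probability densities proportional to $U(t,s)g$, where $g\in L^1(\Omega_s)$ is nonnegative and nonzero. These sets decrease as $s\downarrow0$. For such a density $\mu$ and $0\le F\le1$,
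$$\int F\mu=\frac{\int g\,U(t,s)^*F}{\int g\,U(t,s)^*1}.$$
By Lemma 4 for the reversed domain, this number varies by at most $D(s)/\sqrt{t-s}$ as $g$ varies. By (3) the $L^1$-diameters of $\mathcal P_s$ tend to zero. Their closures therefore have exactly one common point $\mu_t$.

For $t'<t$, continuity and positivity of $U(t,t'):L^1\to L^\infty$ show that $U(t,t')\mu_{t'}$ is a positive multiple of $\mu_t$. By the composition law we can choose $m(t)>0$ so that $w(t)=m(t)\mu_t$ is a solution. It is positive. It is a uniform limit of multiples of $U(t,s)1$, and hence it is log-concave.

If $u$ is a nonnegative solution and $u(t)\ne0$, then its normalization belongs to every $\mathcal P_s$. So $u(t)$ is a multiple of $w(t)$ for each $t$. The factor is constant because both functions are solutions.

(b) Choose $b$ such that $u(b)/w(b)$ is not constant. For $t<b/2$, either $u(t)/w(t)$ is unbounded, or Lemma 4 applies with $f=w(t)$, $F=u(t)/w(t)$ and $\tau=b/2$. In both cases
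$$\operatorname*{osc}_{\Omega_t}\frac uw\ge C^{-1}e^{\Theta(t,b)}\operatorname*{osc}_{\Omega_b}\frac uw,$$
with $C$ independent of $t$. This gives (23). $\square$

**Remark 2.** In the angle $-k_1t<x<k_2t$ put $k=k_1+k_2$. The classical Appell transformation gives the solutions
$$w_j=t^{-1/2}\exp\Big(-\frac{x^2}{4t}+\frac{j^2\pi^2}{k^2t}\Big)\sin\frac{j\pi(x+k_1t)}{kt},\qquad j\ge1.$$
Here $w=w_1$ and $\operatorname{osc}(w_2/w_1)=4e^{3\pi^2/(k^2t)}$, which is a constant times $e^{\Theta(t,t_0)}$. So the order of growth in (23) is attained.

We do not use the potential representation of [1], or the boundedness assertion quoted there. Under (3), a bounded solution in our sense is zero, because $|u(x,t)|\le(4\pi(t-s))^{-n/2}|\Omega_s|\sup|u|$ for all $s<t$.

### 4.3 The solution of the inverse problem

**Theorem 3.** *Let $G$ be a moving convex domain over $(0,T)$ satisfying (3). Let $E>0$ be measurable, with $\log E$ locally bounded. Then problem (4) has exactly one solution $\{u,\lambda\}$ with $u\ge0$, namely*
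$$u=\frac{E(t)}{m(t)}\,w,\qquad\lambda=\frac d{dt}\log\frac{m(t)}{E(t)},\qquad m(t)=\int_{\Omega_t}w\,dx,\tag{24}$$
*where $w$ is given by Theorem 2.*

*Proof.* The function $m$ is positive and nonincreasing. Hence $\Lambda=\log(m/E)$ is locally bounded, and (24) solves (4). Conversely, if $u\ge0$ solves (4), then $e^\Lambda u=Cw$ by Theorem 2. Integration over $\Omega_t$ gives $e^\Lambda E=Cm$, and (24) follows. $\square$

**Remark 3.** In the angle,
$$m(t)=\sqrt t\;e^{\pi^2/(k^2t)}\int_{-k_1}^{k_2}e^{-ts^2/4}\sin\frac{\pi(s+k_1)}k\,ds .$$
For $E\in C^1$ this gives $\lambda+E'/E=-\pi^2/(kt)^2+1/(2t)+O(1)$ as $t\to0$.

The sign condition in Theorem 3 cannot be dropped. For small $\varepsilon>0$ the solution $w_1+\varepsilon w_3$ has a positive integral for all $t\in(0,T)$. Substituted for $w$ in (24), it gives a different coefficient for the same $E$.

## 5 Conclusion

The sharp fundamental gap estimate holds, in integrated form, for the heat equation in every moving convex domain as defined in Section 2. It has no correction for the velocity or regularity of the boundary. In a degenerating domain the same comparison singles out the positive solution and separates all other solutions from it at a rate attained in the angle. For positive data, the coefficient inverse problem is then uniquely solvable among nonnegative temperatures.

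## References

1. Jenaliyev M.T., Yergaliyev M. About one coefficient inverse problem for the heat equation in a degenerating domain with time-dependent boundaries // Matematicheskii Zhurnal. – 2018. – V. 18, No. 3.
2. Bizhanova G.I. Investigation of solution of the Cauchy problem for a parabolic equation in the weighted Hölder space // Matematicheskii Zhurnal. – 2018. – V. 18, No. 3.
3. Andrews B., Clutterbuck J. Proof of the fundamental gap conjecture // J. Amer. Math. Soc. – 2011. – V. 24. – P. 899–916.
4. Amato V., Bucur D., Fragalà I. The geometric size of the fundamental gap // arXiv:2407.01341.
5. Seto S., Wang L., Wei G. Sharp fundamental gap estimate on convex domains of sphere // arXiv:1606.01212.
6. Sun J., Wang K. Sharp fundamental gap estimate on convex domains in Gaussian spaces // arXiv:2509.14743.
7. Chow S.-N., Lu K., Mallet-Paret J. Floquet bundles for scalar parabolic equations // Arch. Rational Mech. Anal. – 1995. – V. 129. – P. 245–304.
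8. Húska J., Poláčik P., Safonov M.V. Harnack inequalities, exponential separation, and perturbations of principal Floquet bundles for linear parabolic equations // Ann. Inst. H. Poincaré Anal. Non Linéaire. – 2007. – V. 24. – P. 711–739.
9. Kemper J.T. Temperatures in several variables: kernel functions, representations, and parabolic boundary values // Trans. Amer. Math. Soc. – 1972. – V. 167. – P. 243–262.
10. Gong F., Li H., Luo D. A probabilistic proof of the fundamental gap conjecture via the coupling by reflection // Potential Anal. – 2016. – V. 44. – P. 423–442.
11. Conforti G. Weak semiconvexity estimates for Schrödinger potentials and logarithmic Sobolev inequality for Schrödinger bridges // Probab. Theory Related Fields. – 2024. – V. 189.
12. Chen Y., Georgiou T.T., Pavon M. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint // J. Optim. Theory Appl. – 2016. – V. 169. – P. 671–691.
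13. Brascamp H.J., Lieb E.H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation // J. Funct. Anal. – 1976. – V. 22. – P. 366–389.
14. Moreau J.-J. Proximité et dualité dans un espace hilbertien // Bull. Soc. Math. France. – 1965. – V. 93. – P. 273–299.
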